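# Data-driven MPC with wide ReLU networks can need doubly exponentially many demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Model Predictive Control (MPC) is often replaced, for real-time use, by a neural network trained on simulated closed-loop trajectories. This paper asks how many trajectories are needed for stability once the training error is exactly zero. We consider one-hidden-layer ReLU networks in the neural tangent kernel (NTK) limit, trained on complete, noise-free demonstrations for the Euler-discretized Van der Pol oscillator. For an MPC without overshoot, with poles $1/2$ and $1-1/(2\tau)$, and for demonstrations starting at rest at distance between $1/4$ and $1/2$ from the set point, the least number of demonstrations that makes the set point stable is $\exp(\exp(\Theta(\tau)))$ as $\tau\to\infty$. Even with all such demonstrations, some states doubly exponentially close to the set point are driven out of a fixed neighborhood of it. If the MPC has non-real poles, a single demonstration starting near the set point gives local exponential stability. The lower bound carries over, for each fixed escaping state, to sufficiently wide finite networks trained on sufficiently long demonstrations.

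## Contents

1 Introduction

2 Model Predictive Control
2.1 Data-driven MPC
2.2 Example - Van der Pol Oscillator

3 Stability of overparameterized neural controllers
3.1 Notation
3.2 Preliminaries
3.3 Interpolation on Arbitrary Data Sets
3.4 Lower Bound
3.5 Upper Bounds

4 Conclusion

## 1 Introduction

A feedback controller must first of all bring a slightly perturbed system back to its set point. Model Predictive Control does so by solving a constrained optimization problem at every step. When this is too slow, a common remedy is to simulate the controller offline and fit a neural network (NN) to the recorded states and commands.

Martin Xavier, Chamoin and Fribourg [7] apply this strategy to the Van der Pol oscillator. They support it with an NTK analysis, in which the training error is bounded by a quantity converging to a constant $b$. Their network oscillates more than the MPC. They suggest tuning the MPC so that it does not overshoot [7, Remark 1] and enlarging the network.

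A natural question is how far these improvements can go. For overparameterized networks, the work of Jacot et al. [6] and Du et al. [4] gives the best possible training guarantee, $b=0$. It remains to be seen whether such a network, trained on a non-oscillating MPC, stabilizes the system with a reasonable amount of data.

In this paper, we show that it need not, in a variant of the example of [7] with a fixed set point. The MPC has no overshoot, and its two modes decay at rates whose ratio is of order $\tau$. The demonstrations are step responses with amplitudes between $1/4$ and $1/2$. In the NTK limit and for large $\tau$, no choice of at most $\exp(e^{c\tau})$ demonstrations gives a stable closed loop (Theorem 1), while $\exp(e^{C\tau})$ evenly spaced ones do (Theorem 2). Under any tuning with non-real poles, one complete demonstration starting near the set point is enough for local stability (Theorem 3). Removing the oscillations can therefore be what makes the method fail.

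The double exponential has a geometric origin. At distance $2^{-j}$ from the set point, the data lie in a strip of relative width $e^{-\Theta(\tau j)}$. Such a strip constrains the transverse feedback gain with a strength given by the inverse logarithm of its width, that is, $1/(\tau j)$. These contributions add up to a constant only after $e^{\Theta(\tau)}$ scales. Sampling the strip finely enough at that depth costs a second exponential.

Section 2 reviews related work and presents the example. Section 3 defines the learned controller and proves the bounds. Section 4 discusses their scope.

## 2 Model Predictive Control

An MPC law is a function of the current state, so replacing it by a network is a regression problem. The inputs of this regression are generated by the controller itself, and their geometry depends on its tuning.

### 2.1 Data-driven MPC

It is known that accuracy does not imply stability. Nakamura-Zimmerer et al. [9] observed accurate networks that fail to stabilize an equilibrium, and proposed architectures with the correct local gain built in. Pfrommer et al. [10] instead fit the derivatives of the expert. Bronars et al. [2] found that overdamped low-level gains help imitation. In their setting the damping stays in the loop at deployment, whereas here it must be learned.

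Regarding lower bounds, Tu et al. [12] gave an unstable interpolating controller for data that miss a direction of the state space. Simchowitz et al. [11] proved that the error of smooth imitators can be amplified exponentially in the horizon, over a specially constructed nonparametric family of experts and systems. Our bound concerns one standard learning procedure and an explicit polynomial expert whose two gains are determined by two samples. It is doubly exponential in dimension two, and is matched by an upper bound.

The closest mathematical work is that of Mayboroda and Maz'ya [8] on gradient bounds and a Wiener test for the biharmonic equation in three dimensions. We borrow from it the energy weighted by $1/|z|$, the role of the functions $a|z|+b\cdot z$, and the idea of summing capacities over dyadic scales. The estimates needed here are proved directly from an algebraic identity for the kernel.

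### 2.2 Example - Van der Pol Oscillator

We use the Euler discretization of the oscillator, with the time step $1/2$ and damping coefficient $1$ of [7]:

$$x_1^+=x_1+\tfrac12x_2,\qquad x_2^+=x_2+\tfrac12\gamma,\qquad \gamma=(1-x_1^2)x_2-x_1+u. \tag{1}$$

The set point is the origin, and the constraint is $|u|\le1$. The MPC has any horizon and the stage cost $q_1x_1^2+q_2x_2^2+\gamma^2$, with $q_1,q_2>0$. It thus penalizes velocity and acceleration, where [7] penalizes command increments. Its terminal cost is the Riccati cost of the linear system with input $\gamma$.

Wherever the unconstrained optimum is feasible, the MPC law is

$$\kappa(x)=x_1-(1-x_1^2)x_2-k_1x_1-k_2x_2, \tag{2}$$

with $(k_1,k_2)$ the linear-quadratic gain. The closed loop is then linear, $x^+=Ax$. By the return-difference equation, its poles are the solutions $\lambda$ in the unit disc of

$$\Lambda^2-q_2\Lambda+q_1=0,\qquad \Lambda=4(1-\lambda)^2/\lambda .$$

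If $q_2^2<4q_1$, the poles are non-real and we call the tuning *underdamped*.

For $\tau\ge2$, put $p=1/\tau$ and, from now on, $\lambda=1-p/2$. The *overdamped* tuning is $q_1=2p^2/\lambda$, $q_2=2+p^2/\lambda$. Its poles are $\lambda$ and $1/2$, so $k_1=p$ and $k_2=1+p$. With $s=x_2+px_1$, the closed loop reads $x_1^+=\lambda x_1+s/2$ and $s^+=s/2$. The trajectory from $(\xi,0)$ is

$$x_1(k)=\xi\,\frac{\lambda^k-p2^{-k}}{1-p},\qquad s(k)=p\,\xi\,2^{-k}. \tag{3}$$

For $0<\xi\le1/2$, we have $-px_1\le x_2\le0$, so $x_1$ decreases to zero without overshoot. Moreover $0\le\kappa\le(1+p+p^2)x_1<1$, so the constraint is never active. Negative $\xi$ are symmetric.

## 3 Stability of overparameterized neural controllers

We first describe the controller produced by training (Subsection 3.2). We then prove interpolation estimates that hold for every data set (Subsection 3.3), and apply them to the demonstrations (Subsections 3.4 and 3.5).

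### 3.1 Notation

The Euclidean norm is $|\cdot|$, and $D$ is the closed unit disc of $\mathbb R^2$. We identify $\mathbb R^2$ with a coordinate plane of $\mathbb R^3$ and write $H^s$ for Sobolev spaces. Measures are signed, finite and compactly supported, and $\mu(g)=\int g\,d\mu$. A *conical function* is a function $P(z)=a|z|+b\cdot z$, and we put $|P|=(a^2+|b|^2)^{1/2}$.

Fix a nonnegative $\psi\in C_c^\infty(\{1/2<|z|<2\})$ such that the functions $\psi_j=\psi(2^j\cdot)$, $j\in\mathbb Z$, sum to $1$ on $\mathbb R^3\setminus\{0\}$. Fix also $\chi\in C_c^\infty(\{|z|<4\})$ equal to $1$ on $\{|z|\le2\}$, and put $\chi_j=\chi(2^j\cdot)$.

The constants $c,C>0$ may change from line to line. They never depend on $\tau$, the data or the scale. For an underdamped tuning, they may depend on $q_1,q_2$.

### 3.2 Preliminaries

With $\tilde x=(x,1)$, the network is

$$f(\theta,x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\max(w_i^\top\tilde x,0).$$

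We use the paired initialization of [3]: draw $m/2$ independent standard Gaussian vectors $w_i$, and use each twice, with output weights $1$ and $-1$. Both layers are trained by gradient descent with step $\alpha$ on $\frac12\sum_{x\in X}(f(\theta,x)-\kappa(x))^2$. At deployment, the output is clipped to $[-1,1]$.

The associated NTK is

$$\Theta(x,x')=\frac{|\tilde x||\tilde x'|}{2\pi}\big[2(\pi-\vartheta)\cos\vartheta+\sin\vartheta\big], \tag{4}$$

where $\vartheta$ is the angle between $\tilde x$ and $\tilde x'$. Let $\mathcal N$ be its reproducing kernel Hilbert space on $D$.

Bietti and Mairal [1] show that the eigenvalue of the bracket in (4) on spherical harmonics of even degree $\ell$ on $S^2$ is asymptotic to a positive multiple of $\ell^{-3}$. All these eigenvalues are positive, since the even Taylor coefficients of the bracket in $\cos\vartheta$ are positive. For $g\in H^{3/2}(D)$, the function $g/|\tilde x|$ lives on a cap strictly inside a hemisphere, and extends to an even function in $H^{3/2}(S^2)$. Therefore

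$$\|g\|_{\mathcal N}\le C\|g\|_{H^{3/2}(D)}. \tag{5}$$

For any $X\subset D$, let $\hat\kappa_X$ be the orthogonal projection of $\kappa$ onto the closed span of $\{\Theta(\cdot,x):x\in X\}$. It agrees with $\kappa$ on $X$. If finite sets $X_n$ increase to a dense subset of $X$, then $\hat\kappa_{X_n}\to\hat\kappa_X$ in $\mathcal N$, hence uniformly.

For finite $X$, the Gram matrix $\Theta_X$ is positive definite by (5). The following lemma, whose proof is the standard argument of [4], identifies $\hat\kappa_X$ as the result of training.

**Lemma 1.** *Fix a finite $X\subset D$ and $0<\alpha<1/\lambda_{\max}(\Theta_X)$. With probability tending to $1$ as $m\to\infty$, the parameters converge and the training error converges linearly to zero. The trained network converges to $\hat\kappa_X$ uniformly on $D$, in probability.*

*Proof.* Let $U$ be the convex set of parameters in which each neuron is within $m^{-1/4}$ of its initial value. We claim that

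$$\langle\nabla_\theta f(\theta,x),\nabla_\theta f(\theta',x')\rangle\to\Theta(x,x')$$

in probability, uniformly over $\theta,\theta'\in U$ and $x,x'\in D$. At initialization this is the uniform law of large numbers. Within $U$, only neurons with initial $|w_i^\top\tilde x|\le2m^{-1/4}$ can change activation at $x$. Their proportion tends to zero uniformly in $x$, since slabs form a VC class. This proves the claim.

Let $r_k$ be the vector of training errors. Integrating along a step contained in $U$ gives

$$f(\theta_{k+1},x)-f(\theta_k,x)=-\alpha\big(\Theta(x,X)+o(1)\big)r_k .$$

So $|r_k|$ decays geometrically while the iterates remain in $U$. Each neuron then moves by a total of $O(\sqrt{\log m/m})$, and by induction the iterates never leave $U$. Summing over $k$ gives $f(\theta_\infty,x)=\Theta(x,X)d+o(1)$, with $d=-\alpha\sum_k r_k$. Evaluating on $X$ gives $d=\Theta_X^{-1}\kappa(X)+o(1)$. □

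The *learned closed loop* is (1) with $u$ equal to $\hat\kappa_X(x)$ clipped to $[-1,1]$. We can now state the problem.

**Problem 1.** *Determine how many demonstrations $X$ must contain for the origin to be Lyapunov stable in the learned closed loop.*

We consider two situations.

**Assumption 1.** *The tuning is overdamped, with $\tau\ge\tau_0$ for a sufficiently large absolute constant $\tau_0$. For a nonempty set of offsets $\mathcal C\subset I=[-\frac12,-\frac14]\cup[\frac14,\frac12]$, the data set is $X=\{A^k(\xi,0)^\top:\xi\in\mathcal C,\ k\ge0\}$.*

**Assumption 2.** *The tuning is underdamped, and $X=\{A^kx_0:k\ge0\}$, where $x_0\ne0$ is small enough that $X\subset D$ and $|\kappa|\le1$ on $X$.*

In both cases the origin is in the closure of $X$. We add it to $X$, which does not change $\hat\kappa_X$.

### 3.3 Interpolation on Arbitrary Data Sets

We compare the NTK with the kernel

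$$K(z,y)=K_y(z)=|z|+|y|-|z-y|,\qquad z,y\in\mathbb R^3 .$$

Since $\Delta^2K_y=8\pi(\delta_y-\delta_0)$, it is the reproducing kernel of the classical spline space [5]

$$\mathcal H=\{g:\ \nabla^2g\in L^2,\ \nabla g\in L^6,\ g(0)=0\},\qquad \|g\|^2=\frac1{8\pi}\int|\nabla^2g|^2 .$$

Writing $K\mu=\int K_y\,d\mu(y)$, we have

$$\langle K\mu,g\rangle=\mu(g),\qquad \|K_z-K_y\|^2=2|z-y|,\qquad \|g(\cdot/r)\|=r^{-1/2}\|g\|. \tag{6}$$

In particular, $|g(z)-g(y)|\le\sqrt{2|z-y|}\,\|g\|$. By Sobolev's inequality, multiplication by a fixed $C_c^\infty$ function is bounded on $\mathcal H$.

Define the bilinear form

$$\mathcal E(\mu,\mu')=\iint(|z|+|y|)K(z,y)\,d\mu(z)\,d\mu'(y).$$

**Lemma 2.** *Let $\varphi\in C_c^\infty(\{1/2<|z|<2\})$ be nonzero, and put $\varphi_j=\varphi(2^j\cdot)$. For every measure $\mu$,*

$$\mu(|z|)^2+|\mu(z)|^2+\frac1{4\|\varphi\|^2}\sum_j2^{-j}\|K(\varphi_j\mu)\|^2\le\mathcal E(\mu,\mu).$$

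*Proof.* Expanding the square gives

$$(|z|+|y|)K(z,y)=\tfrac12K(z,y)^2+|z||y|+z\cdot y. \tag{7}$$

The functions $2^{-j/2}\varphi_j/\|\varphi\|$ with $j$ of a given parity are orthonormal in $\mathcal H$. By Bessel's inequality, the kernel

$$K(z,y)-\frac1{2\|\varphi\|^2}\sum_j2^{-j}\varphi_j(z)\varphi_j(y)$$

is positive semi-definite, for any finite range of $j$. By the Schur product theorem, so is its product with $K(z,y)$. Integrate this product against $\mu\otimes\mu$ and use (7). □

For finite $Z\subset\mathbb R^3$, let $\Pi_Z$ be the orthogonal projection onto the span of $\{K_y:y\in Z\}$. For $z\neq0$, write $(1-\Pi_Z)K_z=K\mu_z$, where $\mu_z$ is $\delta_z$ minus a measure on $Z\setminus\{0\}$. Then $(1-\Pi_Z)g(z)=\mu_z(g)$.

**Lemma 3.** *For $y,z\ne0$, every conical $P$ and all $h_j\in\mathcal H$,*

$$|\mu_z(K_y)|\le4|z|\Big(\frac{\operatorname{dist}(y,Z\cup\{0\})}{|y|}\Big)^{1/2}\le4|z|, \tag{8}$$

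$$\Big|\mu_z\Big(P+\sum_j\psi_jh_j\Big)\Big|\le C|z|\Big(|P|^2+\sum_j2^j\|h_j\|^2\Big)^{1/2}. \tag{9}$$

*Proof.* The function $G(z,y)=\mu_z(K_y)=\langle K\mu_z,K\mu_y\rangle$ is symmetric, and vanishes when either argument lies in $Z$. Hence

$$\mathcal E(\mu_z,\mu_y)=(|z|+|y|)\,G(z,y).$$

By (6), $G(y,y)\le2\operatorname{dist}(y,Z\cup\{0\})$. In particular $\mathcal E(\mu_z,\mu_z)\le4|z|^2$. The Cauchy–Schwarz inequality for $\mathcal E$ now gives (8). For (9), write $\mu_z(\psi_jh_j)=\langle K(\psi_j\mu_z),h_j\rangle$, and apply Cauchy–Schwarz and Lemma 2. □

With $Z=\emptyset$, (9) bounds the function itself. By subtraction, a bound of the same form holds for its interpolant on any $Z$.

To transfer these estimates to the NTK, we use the stereographic coordinate and the weight

$$z=\frac{2x}{1+\sqrt{1+|x|^2}},\qquad \Omega=\frac{|\tilde x|}{\sqrt{1+|z|^2/4}} .$$

This change of variable preserves directions. On $D$, it satisfies $\frac45|x|\le|z|\le|x|$ and $z=x+O(|x|^3)$, while $\Omega=1+O(|x|^2)$. Let $Z$ and $D'$ be the images of $X$ and $D$. Put $F=\kappa/\Omega$ and $\hat F=\hat\kappa_X/\Omega$, as functions of $z$. Extend $F$ to a compactly supported smooth function on $\mathbb R^3$ with $\|F\|_{H^4}\le C$.

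Let $t=2\sin(\vartheta/2)$. The bracket in (4) equals $2\pi-\pi t^2-t$ plus $t^3$ times an analytic function of $t^2\in[0,4)$. Moreover,

$$t=\frac{|z-z'|}{\sqrt{(1+|z|^2/4)(1+|z'|^2/4)}} .$$

It follows that

$$2\pi\Theta=\Omega(z)\Omega(z')\big[-|z-z'|+E(z,z')\big],\qquad E=E_0+|z-z'|^3E_1. \tag{10}$$

The formulas for $E_0,E_1$ are smooth for $z,z'\in\mathbb R^3$ of norm less than $2$. They are invariant under simultaneous orthogonal transformations of $z$ and $z'$. After a radial cutoff outside the unit ball, we may take $E_0,E_1\in C_c^\infty(\mathbb R^6)$.

The Fourier transform of $|z|^3$ on $\mathbb R^3$ decays with order $-6$. The integral operator with kernel $E$ is therefore a pseudodifferential operator of order $-6$, and maps $H^{-2}$ boundedly into $H^4\subset C^2$.

**Lemma 4.** *Let $X\subset D$ be finite and contain $0$. There are a measure $\nu$ on $Z$ and a density $\rho$ supported in $\{|z|\le4\}$, with $\|\nu\|_{H^{-2}}+\|\rho\|_{L^2}\le C$, such that on $D'$*

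$$F=W+K\rho,\qquad \hat F=W+K\nu,\qquad W(z)=E\nu(z)-E\nu(0)-\nu(1)|z| .$$

*Moreover $K\nu=\Pi_ZK\rho$ and $\|E\nu\|_{C^2}+|\nu(1)|\le C$.*

*Proof.* By (10), $\hat F(z)=\int[-|z-y|+E(z,y)]\,d\nu(y)$ for a measure $\nu$ on $Z$ such that $2\pi\nu(g)=\langle\hat\kappa_X,\Omega g\rangle_{\mathcal N}$. By (5) and the trace theorem, $|\nu(g)|\le C\|g\|_{H^2(\mathbb R^3)}$. This bounds $\nu$ in $H^{-2}$, and hence also bounds $\nu(1)$ and $\|E\nu\|_{H^4}$. Since $\hat F(0)=0$, the formula for $\hat F$ follows.

The function $g=\chi(F-W)$ has compact support and vanishes at $0$, so $8\pi g=K(\Delta^2g)$. Its bilaplacian is a multiple of $\delta_0$ plus a function $8\pi\rho$ bounded in $L^2$. As $K\delta_0=0$, we get $g=K\rho$. Finally, $K\nu$ and $K\rho$ agree on $Z$, so $K\nu=\Pi_ZK\rho$. □

### 3.4 Lower Bound

Throughout this subsection, Assumption 1 holds. By the symmetry $x\mapsto-x$, we may suppose that $\mathcal C$ contains a positive offset.

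Let $v$ and $n$ be the unit vectors along $(1,-p)$ and $(p,1)$. Let $\ell_+$ and $\ell_-$ be the suprema of $|z|$ over the data with positive and negative offsets, respectively, with $\ell_-=0$ if there are none. Put

$$\Gamma=\{tv:-\ell_-\le t\le\ell_+\}.$$

By (3), the $k$-th point of a demonstration satisfies $\lambda^k/5\le|z|\le2\lambda^k$. Its direction is within $2p(2/3)^k$ of $\operatorname{sign}(\xi)v$. Since $2^{-p}\le\lambda\le e^{-p/2}$, a point in the support of $\psi_j$ has $k\ge\tau(j-4)$, and each demonstration has at most $C\tau$ such points. They satisfy

$$\operatorname{dist}(z,\Gamma)\le\varepsilon_j2^{-j},\qquad \varepsilon_j=4p\,(2/3)^{\tau\max(j-4,0)}. \tag{11}$$

Conversely, consecutive points of a demonstration differ by at most $Cp|z|$, so

$$\operatorname{dist}(y,Z)\le Cp|y|\qquad\text{for all }y\in\Gamma. \tag{12}$$

The next lemma measures how weakly data near $\Gamma$ constrain a function.

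**Lemma 5.** *Let $g$ vanish on $\Gamma$, with $|\nabla g|\le C$ and $\int_U|\nabla^2g|^2\le C\operatorname{vol}(U)^{1/3}$ for all measurable $U\subset\mathbb R^3$. Let $r>0$ and $0<\varepsilon\le1/4$. Let $Y$ be a finite set of points with $|z|\le2r$ and $\operatorname{dist}(z,\Gamma)\le\varepsilon r$. Then some $h\in\mathcal H$ supported in $\{|z|\le4r\}$ agrees with $g$ on $Y$ and satisfies*

$$\|h\|^2\le Cr\min\Big(\frac1{\log(1/\varepsilon)},\ \varepsilon\,\#Y\Big).$$

*Proof.* Replacing $g$ by $g(r\cdot)/r$ and rescaling the segment, we may take $r=1$. Let $d=\operatorname{dist}(\cdot,\Gamma)$. Then $|g|\le Cd$ and $|\nabla^2d|\le C/d$.

Take a smooth $\Phi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$, and set $h=g\,\chi\,\Phi(\log d/\log\varepsilon)$. This function is supported in $U=\{d\le\sqrt\varepsilon,\ |z|\le4\}$, which has volume at most $C\varepsilon$. On $U$,

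$$|\nabla^2h|\le C(1+|\nabla^2g|)+\frac{C\,\mathbb I\{d\ge\varepsilon\}}{d\log(1/\varepsilon)} .$$

The integral of $d^{-2}$ over $U\cap\{d\ge\varepsilon\}$ is at most $C\log(1/\varepsilon)$. This gives the first bound.

For the second, multiply $g$ by a mollified indicator that equals $1$ on $Y$, is supported within $2\varepsilon$ of $Y$, and has $i$-th derivatives $O(\varepsilon^{-i})$. Its support has volume at most $C\varepsilon^3\#Y$. There $|g|\le C\varepsilon$, so $|\nabla^2h|\le|\nabla^2g|+C/\varepsilon$. Integrating gives the second bound. □

The two derivative bounds of Lemma 5 hold for $g=K\mu$ whenever $\mu$ has total variation at most $C$. Indeed, $|\nabla K_y|\le2$, $|\nabla^2K_y|\le C/|z|+C/|z-y|$, and $\int_U|z-y|^{-2}dz\le C\operatorname{vol}(U)^{1/3}$.

Near the origin, the expert is $\kappa(x)=x_1-2x_2+O(p|x|+|x|^3)$. We now show that the network loses the damping term $-2x_2$.

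**Proposition 1.** *Let $J\ge6$ be an integer, and put $\eta=(1/\log\tau+(\log J)/\tau)^{1/2}$. There is a number $a$ with $|a|\le C$ such that, for $x\in D\setminus\{0\}$,*

$$\big|\hat\kappa_X(x)-x_1-a(|x|-x_1)\big|\le C\Big(\eta+|x|^{1/2}+(2^J|x|)^{-1/2}\Big)|x|. \tag{13}$$

*If $\#\mathcal C\le e^J$, the term $(2^J|x|)^{-1/2}$ can be omitted.*

*Proof.* Keeping $\Gamma$ fixed, replace $Z$ by a finite subset containing $0$. Take it large enough that (12), with a larger constant, still holds for $|y|\ge p$. It suffices to prove (13) uniformly for such subsets, since we can then exhaust $Z$ and extract a convergent subsequence of the numbers $a$. We use the notation of Lemma 4.

*Step 1: matching on the segment.* The function $g_0(t)=K\rho(tv)=(F-W)(tv)$ has bounded $C^2$ norm on each half of $\Gamma$. We have $K(tv,t'v)=2\min(t,t')$ for $t,t'\ge0$, and $K(tv,t'v)=0$ for opposite signs. On the positive half, put

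$$\sigma=\tfrac12\big(g_0'(\ell_+)\delta_{\ell_+}-g_0''(t)\,dt\big),$$

and proceed symmetrically on the negative half, if present. Integration by parts shows that $g=K\rho-K\sigma$ vanishes on $\Gamma$. Furthermore,

$$\hat F=W+K\sigma-(1-\Pi_Z)K\sigma+\Pi_Zg. \tag{14}$$

The measure $\sigma$ has a bounded density, and bounded atoms at distance at least $1/5$ from the origin. By (8) and (12), $|(1-\Pi_Z)K\sigma(z)|\le C\sqrt p\,|z|$.

*Step 2: summing over scales.* For $j\ge0$, Lemma 5 and (11) give functions $h_j$ that agree with $g$ on $Z\cap\operatorname{supp}\psi_j$. They satisfy

$$\sum_{j=0}^J2^j\|h_j\|^2\le\sum_{j=0}^J\frac C{\log(1/\varepsilon_j)}\le C\eta^2 .$$

If $\#\mathcal C\le e^J$, the second bound of Lemma 5 gives

$$\sum_{j>J}2^j\|h_j\|^2\le Ce^J(2/3)^{\tau(J-3)}\le C\eta^2 .$$

Since $g=\sum_{j\ge0}\psi_jh_j$ on $Z$, (9) yields $|\Pi_Zg(z)|\le C\eta|z|$.

For general $\mathcal C$, use (9) only for $j\le J$. The remainder $g_J=g\sum_{j>J}\psi_j$ has $\|g_J\|^2\le C2^{-J}$, by the derivative bounds on $g$. Hence $|\Pi_Zg_J(z)|\le C(2^{-J}|z|)^{1/2}$ by (6).

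*Step 3: expansion at the origin.* We have

$$K_y(z)=|z|+z\cdot y/|y|+O\big(|z|^{3/2}|y|^{-1/2}\big).$$

Also, $W+K\sigma=F$ on the positive half of $\Gamma$. Therefore, in the plane,

$$W+K\sigma=\partial_vF(0)\,v\cdot z+a(|z|-v\cdot z)+b\,n\cdot z+O(|z|^{3/2}),$$

with $|a|\le C$ and $b=\nu(\tilde g)$, where $\tilde g(y)=n\cdot\nabla_zE(0,y)$.

The function $\tilde g$ is compactly supported and $C^{1,1}$. It vanishes on $\Gamma$ by reflection invariance. Lemma 5, with $r=1$ and $\varepsilon=2p$, gives a function $h$ equal to $\tilde g$ on $Z$. By Poincaré's inequality, $\|h\|_{H^2}\le C/\sqrt{\log\tau}$. Thus $|b|=|\nu(h)|\le C\eta$.

Finally, $v=(1,0)+O(p)$ and $\partial_vF(0)=1+O(p)$. Substituting into (14) and returning to the variable $x$ gives (13). □

**Theorem 1.** *There are absolute constants $c_0,r_0>0$ with the following property. Under Assumption 1, there is a sign $\varsigma\in\{-1,1\}$ such that the learned closed loop leaves the disc $\{|x|\le r_0\}$ from every nonzero initial state in this disc with $\varsigma x_2\ge|x_1|/2$, provided that at least one of the following holds:*

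- *the number of demonstrations is at most $\exp(e^{c_0\tau})$;*
- *the initial state has norm at least $\exp(-e^{c_0\tau})$.*

*In the first case, the origin is therefore unstable.*

*Proof.* Apply Proposition 1 with $J=\lceil2e^{c_0\tau}\rceil$. Choose $c_0$ and $r_0$ small, and then $\tau_0$ large. For $|x|\le r_0$, (1) and (13) show that clipping is inactive and that

$$\Big|x_2^+-\tfrac32x_2-\tfrac a2(|x|-x_1)\Big|\le\tfrac1{10}|x|. \tag{15}$$

In the first case this holds on the whole disc. In the second it holds for $|x|\ge\frac13\exp(-e^{c_0\tau})$.

Choose $\varsigma$ with $\varsigma a\ge0$. In the sector $\varsigma x_2\ge|x_1|/2$, we have $|x|\le\sqrt5|x_2|$. So (15) gives

$$\varsigma x_2^+\ge\tfrac54|x_2|,\qquad |x_1^+|\le\tfrac52|x_2|\le2\varsigma x_2^+ .$$

The state thus remains in the sector, and $|x_2|$ grows geometrically until the state leaves the disc. Its norm never falls below $1/\sqrt5$ times its initial value, so (15) applies throughout. □

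**Corollary 1.** *Under Assumption 1, fix a finite $\mathcal C$ and an initial state covered by Theorem 1. For every sufficiently large $T$, train the network of width $m$ on the first $T$ samples of each demonstration, with a step as in Lemma 1. With probability tending to $1$ as $m\to\infty$, the training error converges linearly to zero and the trained network drives this state out of $\{|x|\le r_0\}$.*

*Proof.* The exit takes finitely many steps, so it persists under small uniform perturbations of the controller. The interpolants of the truncated data converge uniformly to $\hat\kappa_X$, and Lemma 1 applies to each of them. □

**Remark 1.** The first two states of any demonstration are linearly independent, so they determine $k_1$ and $k_2$ in (2). Theorem 1 is a lower bound for the learning procedure, and not an information-theoretic one.

### 3.5 Upper Bounds

The upper bounds rest on two facts. The error is close to a conical function at most scales. Moreover, if it is small at one such scale, it stays small at all finer scales. Let $D_j=\{z\in\mathbb R^2:|z|\le2^{-j}\}$.

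**Proposition 2.** *Let $0\in X\subset D$ and $e=F-\hat F$. For $j\ge1$, there are conical functions $P_j$ on $\mathbb R^2$, functions $h_j\in\mathcal H$ and numbers $d_j\ge0$, with $\sum_jd_j^2\le C$ and $\|h_j\|\le2^{-j/2}d_j$, such that on $D_j$*

$$e=P_j+h_j,\qquad |e(z)|\le C(|P_j|+d_j)|z|. \tag{16}$$

*Proof.* Suppose first that $X$ is finite. By Lemma 4, $e$ extends to $\mathbb R^3$ as $K\mu$, with $\mu=\rho-\nu$. We discard any atom of $\nu$ at $0$. By (8), $|e(z)|\le C|z|$. Since $e$ vanishes on $Z$,

$$\mathcal E\Big(\frac\mu{|z|},\frac\mu{|z|}\Big)=2\int\frac e{|z|}\,d\mu=2\int\frac e{|z|}\,\rho\,dz\le C .$$

Put $e_i=K(\psi_i\mu)$ and $M_i=2^{i/2}\|e_i\|$; these vanish for $i<-2$. Lemma 2 with $\varphi=|z|\psi$ gives $\sum_iM_i^2\le C$.

Decompose $e_i=Q_i+R_i$, where

$$Q_i(z)=\int\big(|z|+z\cdot y/|y|\big)\psi_i(y)\,d\mu(y)$$

is conical. We claim that

$$|Q_i|\le CM_i,\qquad 2^{k/2}\|\chi_kR_i\|\le C2^{i-k}M_i\quad(k\ge i). \tag{17}$$

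By scaling, it suffices to take $i=0$. By (6) and a cutoff, $|\mu(\psi g)|$ is at most $CM_0$ times the $C^2$ norm of $g$ on $\{1/3\le|y|\le3\}$. This bounds $Q_0$.

The integrand of $R_0$ is $|y|-|z-y|-z\cdot y/|y|$. For $|z|\le1/4$ and $y$ in that annulus, it is smooth and vanishes to second order at $z=0$. Hence $|\nabla^lR_0(z)|\le CM_0|z|^{2-l}$ there, for $l=0,1,2$. This proves (17) for $k\ge4$. For $0\le k<4$, it follows from the boundedness of multiplication by $\chi_k$ and the bound on $Q_0$.

Now let $P_j$ be the restriction of $\sum_{i\le j}Q_i$ to the plane, and set

$$h_j=\chi_j\sum_{i\le j}R_i+\sum_{i>j}e_i,\qquad d_j=2^{-j}+C\sum_i2^{-|i-j|/2}M_i .$$

Then $e=P_j+h_j$ on $D_j$. The bounds on $h_j$ and $\sum d_j^2$ follow from (17) and Young's inequality.

For the pointwise bound, let $z\in D_j\setminus\{0\}$, and take $\mu_z$ relative to the smaller set $Z\cap D_j$. Then $e(z)=\mu_z(e)$. With $\bar\psi=\sum_{i>j}\psi_i$, we have on $D_j$

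$$e=P_j+\sum_{k\ge j}\psi_k\Big(\chi_k\sum_{i\le j}R_i\Big)+K(\bar\psi\rho)-K(\bar\psi\nu).$$

By (9) and (17), the first two terms contribute at most $C(|P_j|+d_j)|z|$. By (8), the third contributes at most $4|z|\,\|\bar\psi\rho\|_{L^1}\le C2^{-j}|z|$. The last contributes zero, because $\bar\psi\nu$ is supported on $Z\cap D_j$.

For infinite $X$, take increasing finite subsets with dense union. Along a diagonal subsequence, each $P_j$ and $d_j$ converges, and each $h_j$ converges weakly, hence pointwise. All the assertions pass to the limit. □

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Under Assumption 1, if every point of $I$ is within $\beta=\exp(-e^{C_0\tau})$ of $\mathcal C$, then the origin is locally exponentially stable in the learned closed loop. Consequently, the least number $N^*(\tau)$ of such demonstrations that gives stability satisfies*

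$$\exp(e^{c_0\tau})<N^*(\tau)\le\exp(e^{C_0\tau}).$$

*Proof.* Let $\varepsilon\in(0,1)$ be a small absolute constant, fixed in Step 3. Put $J=\lceil e^{\tau/\varepsilon^2}\rceil$.

*Step 1: bounding $P_j$ for $3\le j\le J$.* Write $y_k=A^k(1,0)^\top$, and let $k$ be the first index with $|y_k|\le2^{1-j}$. Then $k\le C\tau j$, and both $|y_k|$ and $|y_{k+1}|$ equal $(1+O(p))2^{1-j}$.

Let $\omega,\omega'$ be the directions of $y_k,y_{k+1}$, and put $\phi=|\omega-\omega'|\le1/2$. Since $|\det(y_k,y_{k+1})|=(\lambda/2)^kp/2$, we have

$$\log(1/\phi)\le C\tau j .$$

Rescale by setting $h(z)=2^jh_j(2^{-j}z)$, so that $\|h\|\le d_j$. The function $P_j+h$ vanishes on $2^jZ$ inside the unit disc. For $0.6\le t\le0.8$, the points $\pm t\omega$ and $t\omega'$ lie within $C\beta$ of this set. By (6), at these points

$$|P_j+h|\le B,\qquad B=C\sqrt\beta\,(|P_j|+d_j).$$

In particular, $|P_j(\pm\omega)|\le C(d_j+B)$.

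Next consider the measure $\sigma=\int_{0.6}^{0.8}(\delta_{t\omega}-\delta_{t\omega'})\,dt$. Its energy is

$$\|K\sigma\|^2=2\iint\Big(\sqrt{(t-t')^2+tt'\phi^2}-|t-t'|\Big)dt\,dt'\le C\phi^2\log(1/\phi),$$

because the integrand is at most $\min(\phi,\phi^2/|t-t'|)$. Integrating $P_j+h$ against $\sigma$ gives

$$\frac{|P_j(\omega)-P_j(\omega')|}{\phi}\le C\sqrt{\tau j}\,d_j+\frac{CB}{\phi}.$$

The unit vectors $\omega$ and $(\omega-\omega')/\phi$ have inner product $\phi/2\le1/4$. These estimates therefore control all three coefficients of $P_j$:

$$|P_j|\le C\sqrt{\tau j}\,d_j+C\sqrt\beta\,e^{C\tau J}(|P_j|+d_j).$$

For $C_0$ large in terms of $\varepsilon$, the last term is absorbed. Thus $|P_j|\le C\sqrt{\tau j}\,d_j$, with $C$ independent of $\varepsilon$.

*Step 2: choosing a scale.* Since $\sum d_j^2\le C$, some $j\in[3,J]$ has $jd_j^2\le C/\log J$. By (16), $|e(z)|\le C\varepsilon|z|$ on this $D_j$.

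*Step 3: stability.* Now let $j\to\infty$. On the annulus $2^{-j-1}\le|z|\le2^{-j}$, we have $e=P_j+O(d_j|z|)$. Step 2 then gives $|P_j|\le C\varepsilon+o(1)$.

The annulus contains data with offsets of both signs, and their directions tend to $\pm v$. Hence $P_j(\pm v)\to0$, and

$$|e(z)|\le C\varepsilon|n\cdot z|+o(|z|).$$

For $\varepsilon$ small enough, this gives $|\hat\kappa_X-\kappa|\le\frac12|s|+o(|x|)$. Near the origin, clipping is inactive and

$$|x_1^+|\le\lambda|x_1|+\tfrac12|s|,\qquad |s^+|\le\tfrac34|s|+o(|x|).$$

The norm $|x_1|+4|s|$ thus contracts by the factor $\max(\lambda,7/8)+o(1)$, which proves stability.

An evenly spaced set of at most $1/\beta$ offsets meets the hypothesis. Together with Theorem 1, this gives the bounds on $N^*(\tau)$. □

For an oscillating expert, the directions of the data keep turning, and a single trajectory constrains the error at every scale.

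**Theorem 3.** *Under Assumption 2, $\hat\kappa_X(x)=\kappa(x)+o(|x|)$ as $x\to0$. The learned closed loop has the same linearization as the MPC, and the origin is locally exponentially stable.*

*Proof.* Neither $A$ nor $A^2$ has a positive real eigenvalue. So, for any unit vector $\omega$, the directions of $\omega$, $A\omega$ and $A^2\omega$ are three distinct points of the circle, and hence are affinely independent. By compactness, the values of a planar conical function $P$ at these points control $|P|$, uniformly in $\omega$.

For large $j$, take the first three consecutive data points that all lie in $D_j$. Since $A$ is invertible, their norms are at least $c2^{-j}$. The error vanishes at these points, so (6) and (16) give $|P_j|\le Cd_j$. As $d_j\to0$, (16) yields $e(z)=o(|z|)$. The learned closed loop is therefore $x^+=Ax+o(|x|)$. □

## 4 Conclusion

This paper examined what data-driven MPC can guarantee once its training error is zero. For a Van der Pol controller without overshoot, imitated in the NTK limit from step responses of amplitude between $1/4$ and $1/2$, the number of demonstrations needed for local stability is doubly exponential in the ratio of its time scales. For an oscillating controller, one complete demonstration near the set point is enough. An improved bound on the training error thus cannot, by itself, give a closed-loop guarantee.

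The results concern wide one-hidden-layer ReLU networks whose input is the state, with a fixed set point. They do not cover the narrow network used in the experiments of [7], or training regimes in which the features change. Whether feature learning reduces the double exponential is left open, as is the exact constant in the inner exponent.
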